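# A lower bound over all links for continuous approximations of ordered categorical data with a normal covariate or random intercept

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ordered categorical data are often transformed by an increasing link, fitted by a normal likelihood, and rounded back to categories. We ask how close to the true distribution this approximation can come when the link is arbitrary. The data follow a probit threshold model with $K$ categories. The model has either an active normal covariate independent of the other covariates, or a normal random intercept and no covariate; a mild condition excludes nearly constant responses. For a fixed latent correlation $\rho$, the smallest large-sample Kullback-Leibler risk over all links and thresholds is equivalent to $CK^{-4}$ as $K\to\infty$, with $C$ explicit. In the covariate case and for large $K$, its exact order is $\rho^2/\{1+(1-\rho^2)K^2\}^2$, uniformly in $\rho$. The lower bounds also hold for links chosen from the data. For probit regression with general covariates of finite variance, we characterize when some thresholds and link give zero risk. With a single active covariate, this happens if and only if the covariate is not normal.

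## 1 Introduction

Threshold models for ordered categorical data can be expensive to fit. A cheaper method treats an increasing transformation of the response as normal (Proust et al., 2006). Commenges et al. (2012) rounded such fits to distributions on the categories, and compared them with threshold models by their universal approximate cross-validation criterion (UACV). For a psychometric score, replacing the linear link by a Beta or spline link reduced the estimated difference of risks from 0.77 to 0.020 or 0.027. The tracking intervals still excluded zero. This raises the question of whether a sufficiently flexible link can remove such a difference.

The effect of grouping on parameters is classical. Lindley (1950) gave corrections of the order of the squared cell width. The attenuation of normal correlations follows from Cox (1957), Lancaster (1957) and Olsson et al. (1982), and Brillinger (1982) studied least squares with normal regressors and a transformed response. Proust-Lima et al. (2011) and Liddell and Kruschke (2018) documented the errors caused by treating ordinal scores as continuous. These results do not bound the predictive risk over all links, because a link supplies $K-1$ free cut points which might compensate for a wrong correlation. We know of no earlier bound of this kind.

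The aim of this paper is to find how much compensation is possible. We consider a regression model with one independent normal covariate, and a random intercept model without covariates. Under a nondegeneracy condition, every link leaves a risk of order at least $K^{-4}$ in both, and we obtain the best asymptotic constant. This constant combines the quantization constant of Panter and Dite (1951) with a semiparametric variance of the type found by Klaassen and Wellner (1997) and Hoff et al. (2014). Some assumption on the covariates is necessary: for many non-normal designs we construct links with zero risk.

Section 2 defines the estimators and bounds their fitted correlation. Section 3 gives a lower bound for every $K$, and section 4 gives the best constant and links which attain it. Section 5 characterizes the covariate distributions which allow an exact link. Section 6 gives two illustrations, and section 7 discusses the scope of the results.

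## 2 The continuous approximation and its risk

### 2.1 Two threshold models

Let $-\infty=c_0<c_1<\dots<c_{K-1}<c_K=\infty$, with $K\ge2$. A latent value in the cell $(c_l,c_{l+1}]$ is recorded as $l$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and take $0<\rho<1$.

In the **regression model (R)** we observe $X=(W,Z)$ and the category $Y$ of
$$\Lambda=\gamma^TW+\rho Z+\sqrt{1-\rho^2}\,\varepsilon .$$
Here $W,Z,\varepsilon$ are independent, and $Z,\varepsilon$ are standard normal. The vector $W$ may be absent. Otherwise it has any distribution with a finite nonsingular covariance matrix. After a linear change of coordinates, this covers every probit model with jointly normal covariates and a nonzero slope.

In the **mixed model (M)** we observe the categories $Y_1,\dots,Y_m$, $m\ge2$, of
$$\Lambda_j=\sqrt\rho\,b+\sqrt{1-\rho}\,\varepsilon_j ,$$
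where $b,\varepsilon_1,\dots,\varepsilon_m$ are independent, standard normal and unobserved.

A nearly constant response is easy to predict by any method. We exclude this case by the condition
$$P\Big(\min_l|c_l-\gamma^TW|\le1\Big)\ge\tfrac12, \tag{C}$$
where $\gamma^TW=0$ if there is no $W$. In that case (C) holds whenever no category has probability above $2/3$.

For a standard normal $U$, let $D(c)$ be the expected conditional variance of $U$ given its cell. The conditional means are called centroids. We put $D=D(c)$ in (M), and
$$D=E\,D(c-\gamma^TW)=E\,\mathrm{var}(\Lambda\mid Y,W)$$
in (R). If $D_K$ is the infimum of $D(c)$ over partitions with $K$ cells, then
$$D\ge D_K\ge K^{-2},\qquad \lim_{K\to\infty}K^2D_K=\frac1{12}\Big(\int\varphi^{1/3}\Big)^3=\frac{\sqrt3\,\pi}{2}. \tag{1}$$
The inequality $D_K\ge K^{-2}$ is the Gaussian rate-distortion bound $\log K\ge\frac12\log(1/D_K)$. The limit is the asymptotic quantization theorem for the normal law (Bucklew and Wise, 1982; Graf and Luschgy, 2000, Theorem 6.2).

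### 2.2 Estimators based on a link

A link is a differentiable function $H$ on $[0,K-1]$ with $H'>0$. In (R) the working model is
$$H(Y)=\alpha+\beta_W^TW+\beta_ZZ+s\varepsilon .$$
In (M) the $H(Y_j)$ are modeled as jointly normal, with common mean, common variance and common correlation $r\in[0,1)$.

For a given $H$, these parameters are fitted by maximum likelihood from $n$ independent subjects. The Jacobian does not involve them, so the fit depends only on the *scores* $a_l=H(l)$. Placing the location and scale parameters inside the link, as is often done, is only a reparametrization.

As in Commenges et al. (2012, sections 3.6 and 6.1), the fitted normal distribution is then cut at the points $t_l=H(l-\frac12)$. Every sequence
$$a_0<t_1<a_1<\dots<t_{K-1}<a_{K-1} \tag{2}$$
comes from a smooth link.

Write $\mathrm{KL}(P,Q)=E_P\log(dP/dQ)$. Let $\Delta_n(H)$ be this divergence between the true and fitted distributions of a new subject, the covariates keeping their true law. It is the excess cross entropy of the fit. For fixed $H$ it converges almost surely to the value $\Delta(H)$ obtained with population moments, which we call the risk of $H$.

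Let $P_{r,c}$ denote the law of $(Z,Y)$ in (R), or of $(Y_1,\dots,Y_m)$ in (M), with standard normal latent margins, correlation $r$ and thresholds $c$. In (M) the fitted law is some $P_{r,c'}$. In (R), given $W=w$, the true law is $P_{\rho,c-\gamma^Tw}$ and the fitted law is some $P_{r,c'(w)}$, where
$$r=\beta_Z/(\beta_Z^2+s^2)^{1/2}.$$
Our lower bounds will place no restriction on $c'$.

### 2.3 Attenuation of the fitted correlation

In (R), put $U=\Lambda-\gamma^TW$, and let $\tilde a$ be the residual of $a_Y$ in its linear regression on $(1,W)$. Since $Z$ is independent of $W$, we have $\beta_Z=E(\tilde aZ)$ and $\beta_Z^2+s^2=E\tilde a^2$. Since $E(Z\mid U,W)=\rho U$,
$$\beta_Z=\rho E\{\tilde a\,E(U\mid Y,W)\}.$$
The variable $E(U\mid Y,W)$ has second moment $1-D$, so the Cauchy-Schwarz inequality gives
$$r^2\le\rho^2(1-D). \tag{3}$$
Equality holds if there is no $W$ and the scores are the centroids.

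In (M), regard the standardized score as a function $a$ of a standard normal $U$, with coefficients $\hat a_k$ in the orthonormal Hermite basis. As in Lancaster (1957), Mehler's formula gives $r=\sum_{k\ge1}\rho^k\hat a_k^2$. The preceding argument gives $\hat a_1^2\le1-D$, with equality for the centroids. Hence
$$0\le r\le\rho\hat a_1^2+\rho^2(1-\hat a_1^2)\le\rho-\rho(1-\rho)D. \tag{4}$$

We need a sharper bound as $D\to0$. Let $\Pi$ be conditional expectation given the cell. Let $S$ be the operator which multiplies the $k$th Hermite coefficient by $\rho^{k/2}$ for $k\ge2$, and by zero for $k=0,1$. When $D\to0$, every fixed open interval eventually contains a threshold, so $\Pi$ tends strongly to the identity. Since $S$ is compact and self-adjoint, $\eta=\|S(1-\Pi)\|\to0$.

Write $a=\hat a_1U+a_\perp$ and $y=\|\Pi a_\perp\|$. Because $\Pi a=a$, we have the orthogonal decomposition $a_\perp=\Pi a_\perp-\hat a_1(U-\Pi U)$. Thus
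$$1-\hat a_1^2=y^2+\hat a_1^2D,\qquad \|Sa_\perp\|\le\rho y+\eta\sqrt D .$$
As $r=\rho\hat a_1^2+\|Sa_\perp\|^2$, it follows that
$$\rho-r\ge\rho\,\frac{y^2+D}{1+D}-(\rho y+\eta\sqrt D)^2 .$$
The coefficient of $y^2$ tends to $\rho-\rho^2>0$. Minimizing over $y$ gives, uniformly in the scores,
$$r\le\rho-\{1-o(1)\}\rho D . \tag{5}$$

## 3 A lower bound for any number of categories

We assume (C) throughout this section.

### 3.1 The regression model

We construct a bounded statistic whose expectation is too small under the fitted law, wherever the cut points are placed. We only use $r^2\le\rho^2(1-D/2)$, which is weaker than (3).

Put $\tau^2=1-\rho^2+\rho^2D$, so that $D\le\tau^2\le1$. By (C) and Markov's inequality, with probability at least $1/4$ the shifted thresholds $c-\gamma^TW$ meet $[-1,1]$ and satisfy $D(c-\gamma^TW)\le4D$. Condition on such a value of $W$, and write $c$ for the shifted thresholds.

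**One threshold.** For $c_l\in[-1,1]$, put $z=\rho c_l$ and
$$\psi_l(x)=\frac{x-z}{\tau}\,e^{-(x-z)^2/(2\tau^2)} .$$
For $0\le u<1$ and $v=\tau^2+1-u$, Gaussian convolution gives
$$M(u,x):=E\psi_l(x+\sqrt{1-u}\,\varepsilon)=\tau^2v^{-3/2}(x-z)e^{-(x-z)^2/(2v)} .$$
Define $J(u)=E\max\{M(u,\sqrt u\,U),0\}$, which is continuous on $[0,1)$. For $u>0$ we have $J(u)=\int_z^\infty M(u,x)p_u(x)\,dx$, where $p_u$ is the $N(0,u)$ density. Now $\partial_uM=-\frac12\partial_x^2M$, $\partial_up_u=\frac12\partial_x^2p_u$ and $M(u,z)=0$. Integration by parts therefore gives
$$J'(u)=\tfrac12\tau^2v^{-3/2}p_u(z)>0 .$$

Under $P_{r,c'}$, with latent variable $U'$, we have $E\{\psi_l(Z)\mid U'\}=M(r^2,rU')$. So the expectation of $\psi_l(Z)1_{\{Y\ge l\}}$ is at most $J(r^2)$, whatever $c'$. Under $P_{\rho,c}$ this expectation equals $J(\rho^2)$, because $\{Y\ge l\}=\{\rho U>z\}$.

For $\rho^2(1-D/2)\le u\le\rho^2$ we have $v\le2\tau^2$ and $p_u(z)\ge\varphi(\sqrt2)/\rho$. Hence the true expectation exceeds the fitted one by at least
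$$J(\rho^2)-J(r^2)\ge\frac{\rho D}{80\tau}. \tag{6}$$

**Many thresholds.** Among the thresholds in $[-1,1]$, choose a maximal set with mutual distances at least $\tau$. Let $N\ge1$ be its size.

Suppose that $N\tau<1/2$. The points of $[-1,1]$ at distance at least $\tau$ from this set form at most $N+1$ intervals, of total length at least 1, which contain no threshold. Such an interval of length $w$ contributes at least $\varphi(1)w^3/12$ to $D(c)$. By convexity,
$$4\tau^2\ge D(c)\ge\frac{\varphi(1)}{12(N+1)^2}\ge\frac{\varphi(1)}{48N^2}.$$
Thus $N\ge1/(30\tau)$, and this also holds if $N\tau\ge1/2$.

Let $F=\sum_l\psi_l(Z)1_{\{Y\ge l\}}$, summed over the chosen thresholds. We check that $|F|\le5$. If $\rho^2<1/2$, then $\tau^2>1/2$ and $N\le3$, which suffices. Otherwise the points $(Z-\rho c_l)/\tau$ are at least $2^{-1/2}$ apart. The sum of a nonnegative unimodal function over points at least $h$ apart is at most its maximum plus $h^{-1}$ times its integral. Applying this to $|x|e^{-x^2/2}$ on each half-line gives $|F|\le2(e^{-1/2}+\sqrt2)<5$.

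By (6), the true and fitted expectations of $F$ differ by at least $\rho D/(2400\tau^2)$. The total variation distance TV is at least one tenth of this. Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, integrated over $W$, gives $\Delta(H)\ge\kappa\rho^2D^2/\tau^4$. One may take $\kappa=10^{-10}$; we have not tried to optimize this value.

### 3.2 The mixed model

Take $c_l\in[-1,1]$, and consider the events $\{Y_1\ge l,Y_2\ge l\}$ and $\{Y_1<l,Y_2<l\}$. By the identity of Plackett (1954), the derivative of either probability with respect to the latent correlation $u$ is the bivariate normal density at $(c_l,c_l)$. For $u\ge0$ this is
$$\frac{e^{-c_l^2/(1+u)}}{2\pi\sqrt{1-u^2}}\ge\frac1{2\pi e}.$$
Lowering the correlation from $\rho$ to $r$ thus lowers both probabilities by at least $(\rho-r)/(2\pi e)$. Moving the threshold lowers one of them further. Pinsker's inequality gives $\Delta(H)\ge(\rho-r)^2/(2\pi^2e^2)$, where $2\pi^2e^2<150$. Together with (1) and (4), this proves the following.

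**Theorem 1.** *Assume (C). For every $K\ge2$, every $\rho\in(0,1)$ and every link $H$,*
$$\Delta(H)\ge\frac{\kappa\rho^2D^2}{(1-\rho^2+\rho^2D)^2}\ge\frac{\kappa\rho^2}{\{1+(1-\rho^2)K^2\}^2}\quad\text{in (R)},$$
$$\Delta(H)\ge\frac{\rho^2(1-\rho)^2D^2}{150}\ge\frac{\rho^2(1-\rho)^2}{150K^4}\quad\text{in (M)},$$
*where $\kappa>0$ is an absolute constant.*

## 4 The best asymptotic constant

Unless stated otherwise, $\rho$ and $m$ are now fixed. In (R) define
$$V=\frac{(1-\rho^2)^2(2-\rho^2)}2,\qquad A=\frac{\rho^2}{8V}=\frac{\rho^2}{4(1-\rho^2)^2(2-\rho^2)} .$$
In (M) define
$$V=\frac{2(1-\rho)^2\{1+(m-1)\rho\}^2}{m(m-1)},\qquad A=\frac{\rho^2}{2V}.$$

### 4.1 The cost of an error in the correlation

Consider any sequence along which $D(c)\to0$, $0<\delta\to0$ and $r\le\rho-\delta$, with $c'$ arbitrary. We show that
$$\liminf\ \delta^{-2}\,\mathrm{KL}(P_{\rho,c},P_{r,c'})\ge\frac1{2V}. \tag{7}$$
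Passing to a subsequence, we may assume that the divergence tends to zero.

**Reduction to fixed dimension.** Fix a finite grid $\xi$. Select thresholds of $c$ converging to $\xi$, and merge the categories between them under both laws. This cannot increase the divergence. Both laws now belong to a smooth family of fixed dimension, and the parameter of the first tends to $\theta=(\rho,\xi)$.

The parameter of the second also tends to $\theta$. Indeed the total variation distance tends to zero, the marginal probabilities determine the thresholds, and an orthant probability is strictly increasing in the correlation.

Let $h$ be the difference of the two parameters and $\mathcal I$ the Fisher information at $\theta$. By Taylor's formula, the merged divergence is
$$\tfrac12h^T\mathcal Ih+o(|h|^2). \tag{8}$$
Differentiation under the expectation is valid. In (M) the sample space is finite, and in (R) the derivatives of the log-probabilities are locally bounded by polynomials in $|Z|$.

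**A statistic insensitive to the thresholds.** Let $a$ be a step function with positive jumps $\omega_i$ at the $\xi_i$. Put $\nu(x)=\rho x$ in (R), and $\nu(x)=E_\theta\{a(\Lambda_2)\mid\Lambda_1=x\}$ in (M). Let $\chi$ be a step function with jumps $\omega_i\nu(\xi_i)$ at the $\xi_i$. Define
$$T=Za(\Lambda)-\chi(\Lambda)-E_\theta\{Za(\Lambda)-\chi(\Lambda)\mid Z\}\quad\text{in (R)},$$
$$T=\frac1{m(m-1)}\sum_{j\ne k}a(\Lambda_j)a(\Lambda_k)-\frac2m\sum_j\chi(\Lambda_j)\quad\text{in (M)}.$$
This is a function of the merged observations. We hold that function fixed and differentiate its expectation at $\theta$.

The derivative with respect to the $i$th threshold is zero, since the contributions of $a$ and $\chi$ cancel. The derivative with respect to the correlation is $B=E\{\Lambda a(\Lambda)\}$ in (R), and $B=\sum_{k\ge1}k\rho^{k-1}\hat a_k^2$ in (M). In both cases $B>0$. These derivatives are covariances of $T$ with the likelihood scores, so the Cauchy-Schwarz inequality gives
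$$h^T\mathcal Ih\ge B^2(r-\rho)^2/\mathrm{var}\,T .$$

The matrix $\mathcal I$ is nonsingular. A null direction has no correlation component by the same inequality, and no threshold component because it leaves the marginal probabilities stationary. The remainder in (8) is therefore negligible, and the left side of (7) is at least $B^2/(2\,\mathrm{var}\,T)$.

**Refinement of the grid.** Take the grid $\{i/N:|i|\le N^2\}$, with $\omega_i=1/N$ and $a(0)=\chi(0)=0$. As $N\to\infty$ we have, locally uniformly,
$$a(x)\to x,\qquad \nu(x)\to\rho x,\qquad \chi(x)\to\rho x^2/2 .$$
Moreover $|a(x)|\le1+|x|$, $|\nu(x)|\le2+|x|$, and $|\chi(x)|$ is bounded by a fixed multiple of $1+x^2$. By dominated convergence, $B\to1$ and $T$ converges in $L^2$ to a limit $T_\infty$. In (R),
$$T_\infty=(1-\rho^2)^{3/2}Z\varepsilon-\tfrac12\rho(1-\rho^2)(\varepsilon^2-1).$$
In (M),
$$T_\infty=\frac{1-\rho}{m}\,S_1-\frac{1+(m-1)\rho}{m(m-1)}\,S_2 .$$
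Here $S_1=m\bar\Lambda^2$ and $S_2=\sum_j(\Lambda_j-\bar\Lambda)^2$ are independent. They are $1+(m-1)\rho$ and $1-\rho$ times chi-squared variables with $1$ and $m-1$ degrees of freedom. In both models $\mathrm{var}\,T_\infty=V$, which proves (7).

Since (7) holds along every sequence, it holds uniformly as $D(c)$ and $\delta$ tend to zero. In (M), use (5) to take $\delta=\{1-o(1)\}\rho D$. In (R), use (3) to take $\delta=\rho D/2$, and apply (7) given $W$; by Markov's inequality, $D(c-\gamma^TW)\le\sqrt D$ with probability at least $1-\sqrt D$. We obtain
$$\inf_H\Delta(H)\ge\{1-o(1)\}AD^2\qquad(D\to0). \tag{9}$$

### 4.2 Thresholds and links attaining the bounds

**The thresholds.** Take no $W$, and let $c_l=\sqrt3\,\Phi^{-1}(l/K)$, the classical choice of quantization theory. Condition (C) holds for large $K$.

Let $g$ and $G$ be the density and distribution function of $N(0,3)$. Since $g\circ G^{-1}$ is concave and nonnegative, $g$ varies by a factor at most 2 on each bounded cell. The length $w$ of a bounded cell containing $x$ therefore satisfies
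$$1/K\le w\le2/\{Kg(x)\},$$
and $Kw\to1/g(x)$ for fixed $x$. The two unbounded cells have probability $K^{-3+o(1)}$ and conditional variance at most 1. Dominated convergence gives
$$K^2D\to\frac1{12}\int\frac{\varphi}{g^2}=\frac{\sqrt3\,\pi}2. \tag{10}$$

**The link.** Take the centroids as scores, and put $t_l=\sqrt{1-D}\,c_l/\lambda$, where $\lambda=1+O(D)$. Then $|t_l-c_l|=O(K^{-2}\sqrt{\log K})$.

Since $\varphi$ is proportional to $g^3$, it varies by a factor at most 8 on a bounded cell. The centroid is thus at least $w/16\ge1/(16K)$ from either end. In an unbounded cell this distance is of order $(\log K)^{-1/2}$. Hence (2) holds for large $K$, and these values define a link.

The fitted law is obtained by cutting at the true thresholds $c$ a centered normal latent variable (or vector) with standard deviation $\lambda$ and correlation $r$. By section 2.3, $r=\rho\sqrt{1-D}$ in (R), and $\rho(1-D)\le r\le\rho$ in (M). So $\Delta(H)$ is at most the divergence between the uncut normal laws with parameters $(\rho,1)$ and $(r,\lambda)$.

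In this two-parameter normal family, the likelihood scores span $Z\varepsilon$ and $\varepsilon^2-1$ in (R), and the centered $S_1$ and $S_2$ in (M). Thus $T_\infty$ lies in their span. Its expectation is $\lambda r-\rho\lambda^2/2$ plus a constant in (R), and $\lambda^2(r-\rho)$ in (M). At $(\rho,1)$ both have derivative 1 in $r$ and 0 in $\lambda$. Hence $T_\infty$ is the efficient influence function for $r$, and the information for $r$ after elimination of $\lambda$ is $1/V$. Taking $\lambda-1$ to be the minimizing multiple of $r-\rho$ gives
$$\Delta(H)\le\{1+o(1)\}\frac{(\rho-r)^2}{2V}\le\{1+o(1)\}AD^2. \tag{11}$$

**Uniformity in $\rho$ in model (R).** Take $\lambda=1$. The link then does not depend on $\rho$, and it exists for all $K$ above an absolute constant. With $\tau$ as in section 3.1 we have $1-r^2=\tau^2$. Put $x=\rho^2D/\tau^2$. If $x\le1/2$, the divergence between the normal laws is
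$$\tfrac12\Big\{\frac{(\rho-r)^2}{\tau^2}-x-\log(1-x)\Big\}\le\frac{\rho^2D^2}{\tau^4}.$$

If $x>1/2$, then $\rho^2D^2/\tau^4\ge1/4$ and $D\le\tau^2\le2D$. By (10), $K\tau$ lies between two positive absolute constants. The cell of $\Lambda$ includes an interval of length $1/K$ containing $\Lambda$, so its fitted probability given $Z$ is at least
$$\frac1{K\tau}\,\varphi\Big(\frac{|\Lambda-rZ|+1/K}{\tau}\Big).$$
Since $E(\Lambda-rZ)^2\le\tau^2$, the cross entropy is bounded by an absolute constant, and hence so is $\Delta(H)$. In both cases $\Delta(H)$ is at most an absolute multiple of $\rho^2D^2/\tau^4$, with $D$ of order $K^{-2}$.

Now let $\Delta_K^*$ be the infimum of $\Delta(H)$ over all links and all $K$-category thresholds satisfying (C). In (R) the infimum also runs over $\gamma$ and the law of $W$. For fixed $\rho$, Theorem 1 shows that any sequence with $\Delta(H)=O(K^{-4})$ has $D\to0$, so that (9) applies to it. Combining (1), (9), (10) and (11) gives part (b) below. Part (c) follows from Theorem 1 and the uniform upper bound.

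**Theorem 2.**

*(a) In (R) and (M), for fixed $\rho$ and $m$, the bound (9) holds uniformly in $K$, the thresholds, $\gamma$ and the law of $W$.*

*(b) In (R) and (M), for fixed $\rho$ and $m$,*
$$\lim_{K\to\infty}K^4\Delta_K^*=\frac{3\pi^2}4A .$$

*(c) In (R), there are absolute constants $\kappa,\kappa',K_0>0$ such that, for all $K\ge K_0$ and $0<\rho<1$,*
$$\frac{\kappa\rho^2}{\{1+(1-\rho^2)K^2\}^2}\le\Delta_K^*\le\frac{\kappa'\rho^2}{\{1+(1-\rho^2)K^2\}^2}.$$

### 4.3 Extension to links chosen from the data

The lower bounds use the link only through the fitted correlation. This correlation is unchanged by an increasing affine transformation of the scores. We may therefore restrict the scores to the compact set $0=a_0\le\dots\le a_{K-1}=1$.

For a fixed true model, the sample value $\hat r$ is a continuous function of the scores and of finitely many sample moments. In (M) it is the positive part of the sample intraclass correlation. The population residual variances are positive on the whole compact set. By the strong law, $\sup_H|\hat r-r|\to0$ almost surely.

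In (R) without $W$, we can also let $K$ grow with $n$. Write $Z_i=\rho\mu_i+\zeta_i$, where $\mu_i$ is the centroid of category $Y_i$. Then $E(\zeta_i\mid Y_i)=0$ and $\mathrm{var}(\zeta_i\mid Y_i)\le1$. With category frequencies $\hat p_l$ and category means $\bar Z_l,\bar\zeta_l$,
$$\sum_l\hat p_l\bar Z_l^2=\frac1n\sum_i(\rho^2\mu_i^2+2\rho\mu_i\zeta_i)+\sum_l\hat p_l\bar\zeta_l^2=\rho^2(1-D)+O_p(n^{-1/2}+K/n).$$
Here we used $E\mu_i^4\le3$, and the fact that the last sum has expectation at most $K/n$.

Divided by the sample variance of $Z$, the left side bounds the squared sample correlation of $Z$ with any score. That variance is $1+O_p(n^{-1/2})$. Since $D\ge K^{-2}$, we get $\sup_H\hat r^2\le\rho^2(1-D)+o_p(D)$ when $n/K^4\to\infty$. The proofs of Theorem 1 and of (9) allow an error $o(D)$ in the correlation, so we have the following.

**Corollary.** *For a fixed true model, the lower bounds of Theorems 1 and 2(a) hold almost surely for $\liminf_n\inf_H\Delta_n(H)$, under the same assumptions. In (R) without $W$ and with $\rho$ fixed, they also hold for $\inf_H\Delta_n(H)$ with probability tending to one whenever $n/K^4\to\infty$.*

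This covers links selected by maximum likelihood, by a penalty on the link, or by UACV. By Fatou's lemma, the first statement also bounds the lower limit of the expected Kullback-Leibler risk used by Commenges et al. (2012).

## 5 Covariates for which an exact link exists

Consider now any probit regression $\Lambda=\beta^TX+\sigma\varepsilon$. Here $\sigma>0$, $X\in\mathbb R^p$ has a finite nonsingular covariance matrix, and $\varepsilon$ is standard normal and independent of $X$. In this section put $D=E\,\mathrm{var}(\Lambda\mid Y)$, and let
$$\mathcal S=\mathrm{span}\{1,E(X_1\mid\Lambda),\dots,E(X_p\mid\Lambda)\}.$$

**The obstruction.** Suppose that $\Delta(H)=0$. Comparing the true and fitted values of $P(Y\ge1\mid X)$ shows that the fitted slope divided by $s$ is $\beta/\sigma$. After an affine change of $H$, the fitted intercept, slope and standard deviation are $0$, $\beta$ and $\sigma$. Equivalently,
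$$E\{(a_Y-\Lambda)e\}=0\ \text{ for all }e\in\mathcal S,\qquad Ea_Y^2=E\Lambda^2. \tag{12}$$
If $\Lambda\in\mathcal S$, these equations give $E(a_Y-\Lambda)^2=0$. This is impossible because $\Lambda$ has a density.

**The construction.** Conversely, scores $a_l\in(c_l,c_{l+1})$ satisfying (12) give a link with zero risk, on taking $t_l=c_l$. Suppose that $\Lambda\notin\mathcal S$. Take a sequence of threshold vectors such that, for some fixed open interval $I$ and some $\eta_0>0$,
$$D\to0,\quad\text{and every cell meeting }I\text{ has length at least }\eta_0\sqrt D. \tag{13}$$
Such sequences exist. For equally spaced thresholds centered at zero, with spacing $w$,
$$D\le w^2/4+E\big(\Lambda^21_{\{|\Lambda|>(K-2)w/2\}}\big),$$
and it suffices to let $w\to0$ slowly enough as $K\to\infty$.

Let $e_1,\dots,e_k$ be a basis of $\mathcal S$, viewed as functions of $\Lambda$, and let $e_0(x)=x$. These functions are real analytic, because the conditional means are ratios of Gaussian convolutions. They are therefore linearly independent on $I$. So there are continuous functions $u_0,\dots,u_k$, compactly supported in $I$, with $E\{u_i(\Lambda)e_j(\Lambda)\}=1_{\{i=j\}}$.

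Put $\mu=E(\Lambda\mid Y)$, and try the scores $a_Y=\mu+\sum_iv_iu_i(\mu)$. Then (12) reads $\Gamma(v)=0$, where
$$\Gamma_0(v)=\tfrac12(Ea_Y^2-E\Lambda^2),\qquad \Gamma_j(v)=E\{(a_Y-\Lambda)e_j\}\quad(j\ge1).$$
We have $\Gamma_0(0)=-D/2$. Since the thresholds become dense, for $j\ge1$
$$|\Gamma_j(0)|\le\sqrt D\,\|e_j-E(e_j\mid Y)\|_2=o(\sqrt D).$$

The Jacobian of $\Gamma$ at zero tends to the identity, because $\mu\to\Lambda$ in $L^2$. The second derivatives of $\Gamma$ are uniformly bounded. Hence $v\mapsto v-\Gamma(v)$ is eventually a contraction of the ball of radius $2|\Gamma(0)|$ into itself, and its fixed point satisfies $v=o(\sqrt D)$.

Only cells whose centroids lie in a fixed compact subset of $I$ are affected. Their lengths tend to zero and the density of $\Lambda$ is positive and continuous, so their centroids eventually lie in their middle thirds. By (13), the modified scores stay inside their cells. This gives a link with zero risk.

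**One covariate.** Let $p=1$ and $\beta\ne0$, and let $f$ be the density of $\Lambda$. Differentiating the convolution gives Tweedie's formula
$$E(\beta X\mid\Lambda=x)=x+\sigma^2f'(x)/f(x).$$
If $\Lambda\in\mathcal S$, then $f'/f$ is affine, so $\Lambda$ is normal. Dividing characteristic functions shows that $X$ is normal. Conversely, a normal $X$ gives $\Lambda\in\mathcal S$.

**Theorem 3.** *In the probit regression of this section, the following hold.*

*(a) If $\Lambda\in\mathcal S$, every link has positive risk, for all thresholds.*

*(b) If $\Lambda\notin\mathcal S$, all but finitely many members of any sequence of thresholds satisfying (13) admit a link with zero risk.*

*(c) If $p=1$ and $\beta\ne0$, case (a) occurs if and only if $X$ is normal.*

## 6 Illustrations

In the first simulation of Commenges et al. (2012), $K=5$ and, for independent covariates, $\rho^2=18.1/22.1$. The norm of the slope divided by the residual standard deviation is 2.13. Max (1960) computed $D_5=0.0799$. By (3), the limiting fitted value of this ratio is at most 1.75 for every link. The standardized effect is thus underestimated by at least 17%.

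Next, suppose that there is no $W$, that (C) holds, and that the top category has probability at least $q>0$. Such ceiling effects are common in psychometric scores. The top cell alone gives
$$D\ge q\,\mathrm{var}\{U\mid U>\Phi^{-1}(1-q)\}.$$
Theorem 1 then gives a positive lower bound which does not depend on $K$. For $q=0.1$ we find $D\ge0.0169$, which exceeds the value $0.0163$ given by Max for the best scale with 12 categories.

## 7 Conclusion

In models (R) and (M), under (C), no family of links can bring the risk of the continuous approximation to zero. For fixed $\rho$ and $m$, the best possible value is asymptotically $(3\pi^2/4)AK^{-4}$. In (R), a large number of categories does not by itself make the risk small: it stays bounded away from zero when $\rho\to1$ and $(1-\rho^2)K^2$ remains bounded.

The links constructed in sections 4.2 and 5 depend on the true distribution. They show that the bounds cannot be improved and that the covariate assumption cannot simply be dropped; they are not proposed as estimators. The bounds concern normal maximum likelihood followed by rounding. They do not apply to methods which correct the fitted correlation (Olsson et al., 1982) or use a rank likelihood (Hoff and Basu, 2026). Nor do they cover the full psychometric model of Commenges et al. (2012), which has random slopes and non-normal covariates, so they do not determine how much of the difference observed there is unavoidable.
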